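\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\need}{\mathit{need}}
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabular}{lp{0.72\textwidth}}\toprule
\multicolumn{2}{c}{\textsc{#1}}\\\midrule
\textbf{Given:}&#2\\ \textbf{Question:}&#3\\\bottomrule
\end{tabular}\end{center}}

\title{Between Bucklin and Borda: A Dichotomy for Manipulating\\
Piecewise Polynomial Rank-Averaging Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplified Bucklin voting elects the candidates of best median rank, and a
coalition of unweighted voters can manipulate it in polynomial time. Borda
voting uses the mean rank, and manipulating it is NP-complete. We classify the
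rules in between. These score a candidate by an ordered weighted average of
her ranks, where the weights come from a fixed distribution function that is
piecewise polynomial with rational data and everywhere continuous from at
least one side. In the unique-winner model, with the numbers of candidates and
manipulators part of the input, unweighted coalitional manipulation is in P if
the rule uses a single quantile or only the best and the worst rank. For every
other rule in the class it is NP-complete. Unless $\mathrm{P}=\mathrm{NP}$,
this singles out Bucklin voting, with a strict or a weak majority threshold,
as the only easily manipulated rule in the class that satisfies the majority
criterion. We also classify weighted manipulation, and we show that the
refinement of Bucklin voting used in ballroom dancing is NP-complete to
manipulate.
\end{abstract}

\section{Introduction}

Since the work of Bartholdi et al.~\cite{BTT89}, computational social choice
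has asked which voting systems make strategic voting computationally hard. In
\emph{coalitional manipulation} (see Conitzer et al.~\cite{CSL07}), a group of
voters looks for ballots that make a given candidate win. For unweighted
voters and an unbounded number of candidates, the answers have mostly been
found one rule at a time.

Two of these answers concern very similar rules. Bucklin voting compares
candidates by their \emph{median} rank. Its manipulation problem is in P, as
shown by Xia et al.~\cite{XZP09} for the simplified rule and by Faliszewski,
Reisch, Rothe, and Schend~\cite{FRRS13} for the unsimplified one, although the
latter authors also show that it resists constructive bribery. Borda voting
compares candidates by their \emph{mean} rank, and it is NP-complete to
manipulate (Davies et al.~\cite{DKNW11} and Betzler et al.~\cite{BNW11}).
Between the median and the mean lie trimmed means, Winsorized means, averages
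of quartiles, and many other location statistics. As voting systems they are
the rank-dependent scoring rules of Goldsmith et al.~\cite{GLMP14} with Borda
scores. Goldsmith et al.\ compared the manipulability of such rules
experimentally.

We determine how far the vulnerability of Bucklin voting extends within this
family. For weights given by a piecewise polynomial distribution function
(Definition~\ref{def:rule}), and in the unique-winner model, two kinds of rule
are easy to manipulate: those that use one quantile, and those that use only
the two extreme ranks. Manipulation is NP-complete for all others. In
particular, mixing the median with an arbitrarily small share of the mean, or
of a quantile at any other point, makes the problem hard.

The closest earlier classifications concern positional scoring rules.
Hemaspaandra and Hemaspaandra~\cite{HH07} give a dichotomy for weighted
manipulation. For unweighted voters, Hemaspaandra and Schnoor~\cite{HS16} show
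that rules with boundedly many distinct scores are easy, and they conjecture
that pure scoring rules admit no dichotomy. We are not aware of an earlier
dichotomy for unweighted manipulation over an infinite class that contains
both Bucklin and Borda.

Hardness has two sources. If some of the weight is spread continuously, then
near a perfectly tied election the rule imitates Borda on a short range of
positions. There we can use the problem from which
\cite{DKNW11,BNW11} reduce. If all weight sits on finitely many quantiles,
this approach is not available. Hardness then arises because the manipulators
must decide, for each rival, how to trade one quantile against another.

\section{Preliminaries}

\subsection{Rank-Averaging Elections}

An election has a set $C$ of $m$ candidates and $n$ votes, each a linear order
of~$C$. Position~$1$ is the top. A vote ranks $c$ \emph{below level $\ell$} if
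the position of $c$ is greater than~$\ell$. The \emph{level-$\ell$ score}
$s_c(\ell)$ is the number of votes that have $c$ in the first $\ell$
positions. We write $r_1(c)\le\dots\le r_n(c)$ for the sorted positions
of~$c$.

\begin{definition}\label{def:rule}
A nondecreasing function $g\colon[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$ is
\emph{admissible} if
\begin{enumerate}
\item finitely many rational breakpoints divide $(0,1)$ into open intervals on
each of which $g$ is a polynomial with rational coefficients, and
\item at each breakpoint in $(0,1)$, $g$ is continuous from the left or from
the right.
\end{enumerate}
The \emph{rank-averaging rule} $\mathcal E_g$ elects the candidates that
minimize
\[
T(c)=\sum_{j=1}^n\Bigl(g\bigl(\tfrac jn\bigr)-g\bigl(\tfrac{j-1}n\bigr)\Bigr)\,r_j(c).
\]
\end{definition}

As a distribution function, $g$ is understood to be constant outside $[0,1]$,
and it may jump at $0$ and at~$1$. Since $r_j(c)\le\ell$ if and only if
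$s_c(\ell)\ge j$, we have
\begin{equation}\label{eq:S}
T(c)=m-S(c),\qquad\text{where}\qquad
S(c)=\sum_{\ell=1}^{m-1}g\bigl(s_c(\ell)/n\bigr).
\end{equation}

Borda voting is given by $g(x)=x$. Trimmed and Winsorized means have piecewise
linear~$g$, and $g(x)=x^2$ gives Gini weights. We call $\mathcal E_g$
\begin{itemize}
\item a \emph{quantile rule} if $g$ takes only the values $0$ and $1$. Then
$T=r_j$ for an index $j$ that depends on~$n$. Simplified Bucklin voting is the
case $j=\lfloor n/2\rfloor+1$.
\item a \emph{midrange rule} if $g$ is constant on $(0,1)$. Then
$T=\alpha r_1+(1-\alpha)r_n$ for a constant $\alpha\in[0,1]$.
\end{itemize}
The second condition in Definition~\ref{def:rule} says that every jump of $g$
puts its weight on one index. It excludes the version of the median that
averages the two middle ranks for even~$n$, whose complexity we do not settle.

\subsection{Basics from Complexity Theory and Matching Theory}

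Hardness refers to polynomial-time many-one reductions. We use the NP-complete
problems \textsc{3SAT} and \textsc{Partition}~\cite{GJ79}, and the following
problem, which Yu et al.~\cite{YHL04} proved NP-complete.

\EP{Permutation Sum}
{Integers $t_1,\dots,t_R\in\{2,\dots,2R\}$ with sum $R(R+1)$.}
{Are there permutations $x,y$ of $\{1,\dots,R\}$ with $x_i+y_i=t_i$ for
all~$i$?}

We describe elections by their level scores. The next lemma is a standard
consequence of K\H{o}nig's theorem; a similar decomposition is used
in~\cite{DKNW11}.

\begin{lemma}\label{lem:realize}
For $c\in C$, let $s_c\colon\{0,\dots,m\}\to\mathbb Z$ be nondecreasing with
$s_c(0)=0$ and $s_c(m)=n$, and let $\sum_c s_c(\ell)=n\ell$ for all~$\ell$.
Then these are the level scores of a list of $n$ votes. The distinct votes and
their multiplicities can be computed in polynomial time.
\end{lemma}

\begin{proof}
The matrix $(s_c(\ell)-s_c(\ell-1))_{c,\ell}$ is nonnegative and integral, and
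all its row and column sums are~$n$. If $n>0$, its support contains a
permutation. Subtract the largest possible multiple of that permutation matrix
and repeat. Every round creates a new zero entry.
\end{proof}

\section{Manipulation in Rank-Averaging Rules}

\subsection{Definitions and Overview of Results}

As in~\cite{FRRS13}, we work in the unique-winner model.

\EP{$\mathcal E$-Constructive Coalitional Unweighted Manipulation (CCUM)}
{A candidate set $C$, a list of nonmanipulative votes, a list of $k$
manipulators, and a candidate $p\in C$.}
{Are there ballots for the manipulators with which $p$ is the only
$\mathcal E$ winner?}

In the weighted problem, CCWM, all voters have positive integer weights
written in binary, and a vote of weight $w$ counts as $w$ equal votes. Both
problems are in NP for every admissible~$g$, by~\eqref{eq:S}. Our main result
follows. Table~\ref{tab:overview} shows where each case is proved.

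\begin{theorem}\label{thm:main}
Let $g$ be admissible. If $\mathcal E_g$ is a quantile rule or a midrange
rule, then $\mathcal E_g$-CCUM is in $\mathrm P$. Otherwise it is
$\mathrm{NP}$-complete.
\end{theorem}

\begin{table}[ht]
\centering\small
\caption{Overview of results for admissible $g$ (NPC means NP-complete)}
\label{tab:overview}
\begin{tabular}{@{}lllll@{}}\toprule
&\multicolumn{2}{c}{CCUM}&\multicolumn{2}{c}{CCWM}\\
\cmidrule(lr){2-3}\cmidrule(l){4-5}
midrange rules&P&Thm.~\ref{thm:midrange}&P&Thm.~\ref{thm:weighted}\\
other quantile rules&P&Prop.~\ref{prop:quantile}&NPC&Thm.~\ref{thm:weighted}\\
other step functions $g$&NPC&Thm.~\ref{thm:step}&NPC&Thm.~\ref{thm:weighted}\\
all remaining $g$&NPC&Thm.~\ref{thm:smooth}&NPC&Thm.~\ref{thm:weighted}\\
\bottomrule
\end{tabular}
\end{table}

A rule satisfies the \emph{majority criterion} if a candidate ranked first by
more than half of the voters is always the unique winner.

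\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$, and let $g$ be admissible. Then
$\mathcal E_g$ satisfies the majority criterion and has its CCUM problem in
$\mathrm P$ if and only if it is simplified Bucklin voting, with threshold
$\lfloor n/2\rfloor+1$ or with threshold $\lceil n/2\rceil$.
\end{corollary}

\begin{proof}
Both versions of Bucklin voting satisfy the criterion. For large odd $n$, take
$(n+1)/2$ votes $p>c>d$ and $(n-1)/2$ votes $c>d>p$. Every other quantile rule
and every midrange rule gives $T(c)\le T(p)$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

We fix some notation for the proofs. The number $n$ always includes the $k$
manipulators. We write $s_c=P_c+M_c$, where $P_c$ and $M_c$ count the
nonmanipulative and the manipulative votes, respectively. Moving $p$ to the
top of a vote does not hurt $p$ and does not help any \emph{rival} $c\ne p$.
So we assume that all manipulators rank $p$ first. This determines $T(p)$, and
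a rival $c$ \emph{loses} if $T(c)>T(p)$.

For an index $j$, the \emph{$j$-need} of $c$ at level $\ell$ is
\[
\need^j_c(\ell)=P_c(\ell)+k-j+1.
\]
Since $r_j(c)>\ell$ means $s_c(\ell)\le j-1$, we have
\begin{equation}\label{eq:need}
r_j(c)>\ell\iff\text{at least $\need^j_c(\ell)$ manipulators rank $c$ below
level $\ell$.}
\end{equation}
A need greater than $k$ cannot be met. From $\sum_cP_c(\ell)=(n-k)\ell$ we
also get
\begin{equation}\label{eq:needsum}
\sum_{c\in C}\need^j_c(\ell)\le k(m-\ell)+m\qquad\text{whenever }j\ge n\ell/m.
\end{equation}

\subsection{Algorithms for Unweighted Manipulation}

A \emph{demand} of a rival $c$ is a nonincreasing function
$d_c\colon\{1,\dots,m\}\to\{0,\dots,k\}$. It is \emph{met} if, for every
$\ell$, at least $d_c(\ell)$ manipulators rank $c$ below level~$\ell$.

\begin{lemma}\label{lem:hall}
The manipulators can rank $p$ first and meet given demands of all rivals if
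and only if $\sum_{c\ne p}d_c(\ell)\le k(m-\ell)$ for every level~$\ell$.
\end{lemma}

\begin{proof}
The condition is necessary because the $k$ votes have $k(m-\ell)$ places below
level~$\ell$. For the converse, give each rival $k$ tokens. Label the $i$th
token of $c$ with the largest $\ell$ such that $d_c(\ell)\ge i$, or with $0$
if there is none. In order of nonincreasing label, put $k$ tokens on each of
the positions $m,m-1,\dots,2$. By the condition, the position of each token
exceeds its label. Add $k$ tokens for $p$ on position~$1$ and apply
Lemma~\ref{lem:realize}.
\end{proof}

We call $k(m-\ell)$ the \emph{capacity} of level~$\ell$. For the median, the
next statement is due to Xia et al.~\cite{XZP09}.

\begin{proposition}\label{prop:quantile}
CCUM is in $\mathrm P$ for every quantile rule.
\end{proposition}

\begin{proof}
Let $T=r_j$ and $\tau=T(p)$. By~\eqref{eq:need}, a rival loses exactly if her
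$j$-need at level $\tau$ is met. Reject if one of these needs exceeds~$k$.
Otherwise Lemma~\ref{lem:hall} decides the instance.
\end{proof}

\begin{theorem}\label{thm:midrange}
CCUM is in $\mathrm P$ for every midrange rule.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:quantile} we may assume $T=\alpha r_1+\beta r_n$ with
$\alpha,\beta>0$ and $\alpha+\beta=1$. The cases $k=0$ and $k=n$ are trivial.
Let $\tau=T(p)$. For an integer $v>\tau$, let $u(v)$ be the least positive
integer $u$ with $\alpha u+\beta v>\tau$. This function is nonincreasing, and
$u(v)\le\lfloor\tau\rfloor+1\le v$.

Let $b_c$ and $w_c$ be the best and worst positions of $c$ in the
nonmanipulative votes. Call $c$ \emph{safe} if $\alpha b_c+\beta w_c>\tau$. We
distinguish two ways to treat a rival.
\begin{description}
\item[A:] The rival is safe, and all manipulators give her a position at least
$u(w_c)$.
\item[B$(v)$, for $v>\tau$:] The rival is safe or has $b_c\ge u(v)$. All
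manipulators give her a position at least $u(v)$, and one gives her a position
at least~$v$.
\end{description}
In both cases she loses. (If B$(v)$ applies and $b_c<u(v)$, she is safe and
her best position remains $b_c$.) Conversely, suppose she loses. If
$r_n(c)=w_c$, then A applies. Otherwise $r_n(c)$ is a position assigned by a
manipulator, and B$(r_n(c))$ applies.

List the unsafe rivals by nondecreasing $b_c$, followed by the safe rivals by
nondecreasing $w_c$. Let $v_i=m+1-\lceil i/k\rceil$. For each
$h\in\{0,\dots,m-1\}$, the algorithm prescribes B$(v_i)$ for the $i$th rival
when $i\le h$, and A for all other rivals. It accepts if, for some $h$, the
conditions on $v_i$, $b_c$, and safety hold and the resulting demands pass the
test of Lemma~\ref{lem:hall}. This takes polynomial time, and acceptance is
always correct.

Now take a successful manipulation. Classify the rivals as above, and suppose
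that $h$ of them fall under B. Each position occurs $k$ times in the
manipulators' votes, so the $i$th largest parameter is at most~$v_i$. Raise it
to~$v_i$. The demands still pass the test:
\begin{itemize}
\item At a level $\ell\le\lfloor\tau\rfloor$ no demand increases, since $u$ is
nonincreasing.
\item At a level $\ell>\lfloor\tau\rfloor$ the total demand is the number of
$i\le h$ with $v_i>\ell$. This is at most $k(m-\ell)$.
\end{itemize}
The demand created by B$(v_i)$ does not depend on the rival. We may therefore
reserve A for the safe rivals with the largest $w_c$, which does not increase
the total demand. Finally, one of the first $i$ unsafe rivals had a parameter
at most $v_i$. So the $i$th unsafe rival satisfies $b_c\ge u(v_i)$. Hence the
algorithm accepts for this~$h$.
\end{proof}

\subsection{Hardness Results for Unweighted Manipulation}

We first treat the rules that spread some weight continuously.

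\begin{theorem}\label{thm:smooth}
If $g$ is admissible and not a step function, then $\mathcal E_g$-CCUM is
$\mathrm{NP}$-complete, even for two manipulators.
\end{theorem}

\begin{proof}
Choose a closed interval $I$ inside a polynomial piece of $g$ on which $g'>0$.
Fix distinct rationals $\theta,\theta_0$ in the interior of $I$ with
$g'(\theta_0)\le g'(\theta)$, where the inequality is strict unless $g$ is
linear on~$I$.

Let $t_1,\dots,t_R$ be an instance of \textsc{Permutation Sum} with $R\ge2$.
Let $\Lambda$ be a large constant depending only on~$g$, and let $m$ be a
prime between $\Lambda R^2$ and $2\Lambda R^2$. Put
\[
n=m^3,\qquad k=2,\qquad a=\lfloor\theta m\rfloor,\qquad
\ell_0=\lfloor\theta_0m\rfloor.
\]
For large $\Lambda$ we have $a\ge2$ and $\ell_0\notin[a,a+R]$, and $\ell/m$
lies in the interior of $I$ for $\ell=\ell_0$ and for $a\le\ell\le a+R$.

For $0<\ell<m$ and $|x|\le2m$, let $\varphi_\ell(x)=g(\ell/m+x/n)$. Since $m$
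is a large prime, $\ell/m$ has distance $\Omega(1/m)$ from every breakpoint,
whereas $|x|/n\le2/m^2$. So $\varphi_\ell$ is a nondecreasing polynomial on
its domain. It is either constant or strictly increasing, and in the second
case we call $\ell$ \emph{active}.

Let $e$ be the indicator function of level~$\ell_0$. Among the active levels
$\ell\ge a+R$, which include $a+R$, choose $\ell_1$ to minimize
$\varphi_\ell(e(\ell)+1)-\varphi_\ell(e(\ell))$. Call the minimum $\eta>0$,
and let $e'$ be the indicator function of~$\ell_1$.

The candidates are $c_1,\dots,c_R$ and $z_i$ for
$i\in\{1,\dots,a\}\cup\{a+R+1,\dots,m\}$, with $p=z_1$. Let $D_{z_i}(\ell)$ be
$0$ for $\ell<i$ and $2$ for $\ell\ge i$. Let $D_{c_i}(\ell)$ be $0$ for
$\ell\le a$ and $2$ for $\ell\ge a+R$. On the \emph{inner} levels
$a<\ell<a+R$, choose nonnegative integers $D_{c_i}(\ell)$ with
\[
\sum_{i=1}^RD_{c_i}(\ell)=2(\ell-a)\qquad\text{and}\qquad
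\sum_{\ell\text{ inner}}D_{c_i}(\ell)=2R-t_i.
\]
Both families of margins sum to $R(R-1)$, so such a table can be filled in
greedily. We have $\sum_cD_c(\ell)=2\ell$ at every level.

Next define offsets $E_c$. Let $E_p=e+e'$, let $E_{c_i}=e'$, let $E_{z_i}=e$
for $i>a+R$, and let $E_{z_i}=0$ for $3\le i\le a$. Let $E_{z_2}$ be minus the
sum of all other offsets. By Lemma~\ref{lem:realize}, there are $n-2$
nonmanipulative votes with
\begin{equation}\label{eq:profile}
P_c(\ell)=m^2\ell+E_c(\ell)-D_c(\ell).
\end{equation}
These functions are increasing because $|E_c-D_c|\le2m$. Writing
$\Phi(E)=\sum_{\ell=1}^{m-1}\varphi_\ell(E(\ell))$, we get
\[
S(c)=\Phi(E_c+M_c-D_c)\qquad\text{and}\qquad S(p)=\Phi(e+e')=\Phi(e)+\eta.
\]

Suppose the manipulators put $c_i$ on positions $a+x$ and $a+y$, where
$1\le x,y\le R$. Then $M_{c_i}-D_{c_i}$ vanishes outside the inner levels. Its
entries sum to $t_i-x-y$, and their absolute values sum to at most~$4R$. The
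functions $e$ and $e'$ vanish on the inner levels. Since $g'$ is Lipschitz on
$I$, the mean value theorem gives
\[
n\bigl(S(c_i)-S(p)\bigr)=g'(\theta)(t_i-x-y)-g'(\theta_0)+O(R^2/m).
\]
If $g$ is linear on $I$, the error term is zero. Otherwise, for large
$\Lambda$, its absolute value is less than both $g'(\theta_0)$ and
$g'(\theta)-g'(\theta_0)$. In either case,
\begin{equation}\label{eq:window}
c_i\text{ loses}\iff x+y\ge t_i.
\end{equation}

We claim that the \textsc{Permutation Sum} instance has a solution if and only
if $p$ can be made the unique winner.

From left to right: Given $x$ and $y$, both manipulators put each $z_i$ on
position $i$, and they put $c_i$ on positions $a+x_i$ and $a+y_i$,
respectively. Each $c_i$ loses by~\eqref{eq:window}. For $i\ne1$ we have
$E_{z_i}\le e$, so $S(z_i)\le\Phi(e)<S(p)$.

From right to left: Take a successful manipulation. We show by downward
induction that, for every active $\ell\ge a+R$, both manipulators fill the
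positions below $\ell$ with $z_{\ell+1},\dots,z_m$. Let $\ell'$ be the next
larger active level, or $m$ if there is none, and let $\ell<i\le\ell'$. By
induction, $M_{z_i}=D_{z_i}=2$ on all levels from $\ell'$ on. The levels
strictly between $\ell$ and $\ell'$ are not active. On the levels up to $\ell$
we have $D_{z_i}=0$. Thus $M_{z_i}(\ell)\ge1$ would imply
$S(z_i)\ge\Phi(e)+\eta=S(p)$. So $z_i$ is below $\ell$ in both votes, which
completes the induction.

It follows that all $c_i$ lie in the first $a+R$ positions of both votes. Move
them down to the positions $a+1,\dots,a+R$, keeping their order. They still
lose, so~\eqref{eq:window} yields permutations with $x_i+y_i\ge t_i$ for
all~$i$. Both sides sum to $R(R+1)$, so equality holds throughout.
\end{proof}

For step functions we reduce from the following problem.

\EP{Prefix Assignment}
{An $h\times h$ integer matrix $b$ with entries of absolute value at most
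$h+3$.}
{Can the rows be ordered as $c_1,\dots,c_h$ so that
$\sum_{t\le i}b(c_t,t)\le0$ for every~$i$?}

\begin{lemma}\label{lem:prefix}
\textsc{Prefix Assignment} is $\mathrm{NP}$-hard.
\end{lemma}

\begin{proof}
Take a \textsc{3SAT} formula. Each clause gets six consecutive columns: first
a \emph{charge} column for each of its literals, then a \emph{refund} column
for each. Let $h$ be the total number of columns. A variable whose literals
have the columns $t_1,\dots,t_d$ gets $d$ rows. Its $i$th row has two
\emph{allowed} entries: one in column $t_i$, standing for ``true,'' and one in
column $t_{i+1}$, standing for ``false,'' where $t_{d+1}=t_1$.

An allowed entry is $0$ if its truth value satisfies the literal of its
column. Otherwise it is $1$ in a charge column and $-1$ in a refund column.
All other entries are $h+3$. Finally, subtract $2$ from the first column.

An ordering that uses an entry that is not allowed has a positive total. The
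allowed entries of each variable form a cycle with exactly two perfect
matchings, so the other orderings correspond to truth assignments. For these,
the largest prefix sum is the maximum number of false literals in a clause,
minus~$2$.
\end{proof}

\begin{theorem}\label{thm:step}
Let $g$ be an admissible step function with at least two jumps, at least one
of them in $(0,1)$. Then $\mathcal E_g$-CCUM is $\mathrm{NP}$-complete, with
the number of manipulators part of the input.
\end{theorem}

\begin{proof}
We select two jump points $q<q'$, according to one of two cases.
\begin{description}
\item[Case 1:] Some jump point $q\in(0,1)$ is not the largest. Let $q'\le1$ be
a larger one.
\item[Case 2:] Otherwise there are exactly two jump points, $q=0$ and
$q'\in(0,1)$.
\end{description}
We will choose $m$ and $n$ as multiples of the denominators of all jump
points. A jump at $x$ then puts its weight on an index in $\{xn,xn+1\}$. Let
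$j$ and $j'$ be the indices for $q$ and~$q'$. After scaling $T$, their weights
are positive integers $\alpha$ and~$\beta$.

Let $b$ be an instance of \textsc{Prefix Assignment}. In Case~1 we reverse the
columns, so that the question is about suffix sums. Each row will become a
rival who can be made to lose in $h$ ways, one for each column. Further rivals
use up the remaining capacity. Put
\[
B=h+3,\qquad K=4Bh^2+\lceil1/q'\rceil,\qquad k=2K,\qquad
W=(\alpha+\beta)(h+1).
\]
Fix an integer $D$ with $1/D<q$ in Case~1 and $1/D<1-q'$ in Case~2. Let
$m=\Lambda kW$, where $\Lambda$ is a large constant divisible by $D$ and by
the denominators of the jump points. Let $N=10m(k+1)$ and $n=mDN$. All these
numbers are polynomial in~$h$.

\paragraph{The nonmanipulative votes.}
There are $m/D$ \emph{padding} candidates, one of which is called~$z$. The
other candidates, including $p$, are \emph{regular}. Let $v_0=q'm$. Let
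$u_0=qm-W$ in Case~1 and $u_0=0$ in Case~2. The two \emph{windows} consist of
the positions $u_0+1,\dots,u_0+W$ and $v_0-W+1,\dots,v_0$. Each window has a
\emph{buffer}, formed by the $DW$ positions just before it. The exception is
the first window in Case~2, whose buffer lies just after it. For large
$\Lambda$, the windows and buffers are disjoint, and they are far from $xm$
for every other jump point~$x$.

\begin{table}[ht]
\centering\small
\caption{Base number of votes that put a given candidate on a given position}
\label{tab:base}
\begin{tabular}{@{}lccc@{}}\toprule
&window position&buffer position&other position\\\midrule
regular candidate&$0$&$(D+1)N$&$DN$\\
padding candidate&$D^2N$&$N$&$DN$\\\bottomrule
\end{tabular}
\end{table}

The counts in Table~\ref{tab:base} sum to $n$ for every candidate and for
every position. Let $\bar P_c$ be the corresponding level scores. A regular
candidate has $\bar P_c=qn$ on $U$ and $\bar P_c=q'n$ on $V$, where
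\[
U=\{u_0,\dots,u_0+W\}\setminus\{0\},\qquad
V=\{v_0-W,\dots,v_0\}\setminus\{m\}.
\]
Below we prescribe, for each regular candidate, her $j$-needs on $U$ and her
$j'$-needs on~$V$. These will be nondecreasing in the level and lie in
$\{0,\dots,k+1\}$. The needs on $U$ will be at least $k$ if $q=0$, and the
needs on $V$ will be at most $1$ if $q'=1$. We make two further prescriptions.
\begin{itemize}
\item For each jump point $x\in(0,1)\setminus\{q,q'\}$, regular candidates
have need $k+1$ at level $xm$, for the index belonging to~$x$.
\item In Case~2, padding candidates other than $z$ have $j'$-need $k$ at
level~$v_0$.
\end{itemize}
A prescribed need determines $P_c(\ell)$. For $c\ne z$, put $P_c(m)=n-k$, and
put $P_c=\bar P_c$ on all remaining levels. Define $P_z$ by
$\sum_cP_c(\ell)=(n-k)\ell$.

Then $|P_c-\bar P_c|\le k+1$ for $c\ne z$, and
$|P_z-\bar P_z|\le2m(k+1)=N/5$. All positive base counts are at least $N$, so
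they remain positive. The zero counts become nonnegative by the stated
conditions on the needs. Hence Lemma~\ref{lem:realize} provides $n-k$ votes
with these level scores.

The other jump points occur only in Case~1, and they do not affect comparisons
between regular candidates. Indeed, however the manipulators vote, the rank
selected by such a point $x$ is $1$ for $x=0$, is $m$ for $x=1$, and is $xm$
otherwise. For a padding candidate it is at least as large.

Give $p$ need $0$ on $V\setminus\{v_0\}$ and, if $v_0<m$, need $k+1$ at~$v_0$.
In Case~1, give $p$ need $0$ at $u_0$ and need $k+1$ on the rest of~$U$. In
Case~2, give $p$ need $k$ on~$U$. Then $r_j(p)=u_0+1$ and $r_{j'}(p)=v_0$.
Call a pair of integers $(u,v)$ \emph{good} if
\[
\alpha(u-u_0)>\beta(v_0-1-v).
\]
A regular rival $c$ loses if and only if $(r_j(c)-1,\,r_{j'}(c)-1)$ is good.

In Case~1, padding candidates have $r_j\ge u_0+W$ and $r_{j'}\ge v_0$, so they
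always lose. In Case~2 they have $r_j=1$, so they lose exactly if
$r_{j'}>v_0$. For those other than $z$, this amounts to a demand of $k$ on all
levels up to~$v_0$. We deal with $z$ below.

\paragraph{Menus.}
The coordinatewise minimal good pairs form a sequence in which $u$ increases
and $v$ decreases. It contains $(u_0+1,v_0-\lceil\alpha/\beta\rceil)$ and is
invariant under adding $(\beta,-\alpha)$. Let $(u_1,v_1),\dots,(u_h,v_h)$ be
its first $h$ members with $u\ge\max(u_0+1,2)$. By the choice of $W$,
\[
u_0<u_1<\dots<u_h<u_0+W<v_0-W\le v_h<\dots<v_1<v_0.
\]
The levels $u_t$ and $v_t$ with $1\le t\le h$ are called \emph{critical}.

A \emph{menu} consists of an interval $[t^-,t^+]\subseteq\{1,\dots,h\}$ and,
for each $t$ in it, integers $k\ge x(t)\ge y(t)\ge0$, where $x$ is
nondecreasing and $y$ is nonincreasing. A regular rival with this menu gets
the following needs.
\begin{itemize}
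\item At $\ell\in U$, her need is $x(t)$ for the least $t\in[t^-,t^+]$ with
$u_t\ge\ell$. If there is no such $t$, it is $k+1$.
\item At $\ell\in V$, her need is $y(t)$ for the greatest $t\in[t^-,t^+]$ with
$v_t\ge\ell$. If there is no such $t$, it is $k+1$ when $q'<1$, and $1$ when
$q'=1$.
\end{itemize}
\emph{Option $t$} of the menu is the demand that equals $x(t)$ on the levels
up to $u_t$, equals $y(t)$ on the further levels up to $v_t$, and is zero
afterwards. By~\eqref{eq:need}, the rival loses if one of her options is met.

Each row $c$ of $b$ becomes a \emph{row rival} with the interval $[1,h]$ and
\[
\bigl(x(t),y(t)\bigr)=
\begin{cases}
\bigl(K+2Bt+b(c,t),\ 1\bigr)&\text{in Case 1,}\\
\bigl(k,\ K-2Bt+b(c,t)\bigr)&\text{in Case 2.}
\end{cases}
\]
Since $|b(c,t)|\le B$, this is a menu. The \emph{nominal demand} $\bar d_t$ is
option $t$ with $b(c,t)$ replaced by zero.

\paragraph{Blockers.}
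A \emph{blocker} $(t;x,y)$ is a regular rival whose menu has the single option
$t$, with values $x$ and~$y$. We add blockers so that the following holds.
\begin{quote}
$(*)$ At every critical level, the nominal demands $\bar d_1,\dots,\bar d_h$,
the blockers' demands, and in Case~2 the demands of the padding candidates
other than $z$ add up to exactly the capacity.
\end{quote}
We process the critical levels in decreasing order, starting from level $m$.
Each step increases the capacity by a positive multiple of~$k$.

In Case~1, the total grows by $1$ when we reach $v_t$. We make up the
difference with blockers $(t;y,y)$. If $q'=1$, they all have $y=1$. Otherwise
all but one have $y=k$. When we reach $u_t$, the total grows by $K+2Bt-1<k$.
We make up the difference with blockers $(t;x,0)$, all but one of which have
$x=k$. This uses at most $kW+m-u_1$ blockers. Since $1/D<q$, there are enough
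regular candidates for large~$\Lambda$.

In Case~2, first add one blocker $(t;k,K+2Bt)$ for each~$t$. Together with
$\bar d_t$, it increases the total by exactly $k$ at $v_t$ and by exactly $k$
at~$u_t$. The padding candidates demand $k(m/D-1)\le k(m-v_0)$ in total. So we
can achieve $(*)$ with blockers $(t;k,k)$ at $v_t$ and blockers $(t;k,0)$
at~$u_t$. Every demand counted in $(*)$ equals $k$ at level~$u_1$. Hence there
are exactly $m-u_1\le m-2$ row rivals, blockers, and padding candidates other
than~$z$. Again there are enough regular candidates.

All unused regular rivals get need $0$ on~$V$. On $U$ they get need $0$ in
Case~1 and need $k$ in Case~2. They always lose.

It remains to consider $z$ in Case~2. The $m-u_1$ rivals just counted have
need at least $k$ at level $v_0$, and all other candidates except $z$ have
nonnegative need there. By~\eqref{eq:needsum}, the need of $z$ is at most
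$m-k(v_0-u_1)$. This is at most zero, because $k\ge2/q'$ and
$v_0-u_1\ge q'm/2$. So $z$ always loses as well.

\paragraph{Correctness.}
Choose an option $t_c$ for every row rival~$c$, and let $d_c$ be the
corresponding demand. Consider these demands together with those of the
blockers and padding candidates. By Lemma~\ref{lem:hall} and $(*)$, they can
all be met if and only if
\begin{equation}\label{eq:fit}
\sum_{\text{rows }c}d_c(\ell)\le\sum_{t=1}^h\bar d_t(\ell)
\qquad\text{for every critical }\ell.
\end{equation}
No other level has to be checked. Each level up to $v_1$ has the same total
demand as the next critical level and at least its capacity, and beyond $v_1$
only the padding candidates have demands.

Suppose that~\eqref{eq:fit} holds. At level $v_i$ it implies that at most $i$
rows have $t_c\le i$. In Case~1 this is immediate. In Case~2 each such row
contributes $K$, up to corrections of total size at most $3Bh^2<K$. Likewise,
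at level $u_i$ each row with $t_c\ge i$ contributes $K$ more than a row with
$t_c<i$, again up to corrections totalling less than~$K$. So at most $h-i+1$
rows have $t_c\ge i$. Hence $c\mapsto t_c$ is a bijection.

For a bijection, let $c_t$ be the row with option~$t$. The difference of the
two sides of~\eqref{eq:fit} is then as follows.
\begin{center}
\begin{tabular}{@{}lcc@{}}\toprule
&at $u_i$&at $v_i$\\\midrule
Case 1&$\sum_{t\ge i}b(c_t,t)$&$0$\\[2pt]
Case 2&$\sum_{t<i}b(c_t,t)$&$\sum_{t\le i}b(c_t,t)$\\\bottomrule
\end{tabular}
\end{center}
Thus the choices that satisfy~\eqref{eq:fit} are exactly the solutions of the
\textsc{Prefix Assignment} instance. We claim that such a choice exists if and
only if $p$ can be made the unique winner.

From left to right: The manipulators meet all demands, so every rival loses.

From right to left: Take a successful manipulation. In Case~2, the demands of
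the padding candidates are met. For a rival $c$ with a menu, the pair
$(r_j(c)-1,r_{j'}(c)-1)$ dominates a minimal good pair $(u,v)$. Her need at
level $u_{t^+}+1$ is $k+1$, so $u\le u_{t^+}$. If $q'<1$, then $v\le v_{t^-}$
for the same reason. So $(u,v)=(u_t,v_t)$ for some $t\in[t^-,t^+]$, and
by~\eqref{eq:need} option $t$ is met.

If $q'=1$, we are in Case~1, and $v\le m-1$ forces $u\ge u_0+1=u_1$. So
$(u,v)=(u_t,v_t)$ for some $t\in[1,t^+]$. This settles the row rivals. A
blocker might have $t<t^-$, and then some manipulator ranks her
below~$v_{t^-}$. For a blocker $(t^-;1,1)$, this meets her demand anyway.
These blockers and the row rivals fill the whole capacity of level $v_h$,
by~$(*)$. Therefore no blocker $(t^-;x,0)$ is ranked below $v_h$, and each of
them has $t=t^-$.

In all cases, the demands of all blockers and one option of each row rival are
met. Hence~\eqref{eq:fit} holds, and the theorem follows from
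Lemma~\ref{lem:prefix}.
\end{proof}

A step function with one jump defines a quantile rule, and one without a jump
in $(0,1)$ defines a midrange rule. So Proposition~\ref{prop:quantile} and
Theorems~\ref{thm:midrange}, \ref{thm:smooth}, and~\ref{thm:step} together
prove Theorem~\ref{thm:main}.

\subsection{Results for Weighted Manipulation}

Faliszewski et al.~\cite{FRRS13} show by a reduction from \textsc{Partition}
that weighted manipulation of unsimplified Bucklin voting is NP-complete.
Their idea of letting two rivals share one position in the manipulators' votes
also completes our classification.

\begin{theorem}\label{thm:weighted}
Let $g$ be admissible. If $\mathcal E_g$ is a midrange rule, then
$\mathcal E_g$-CCWM is in $\mathrm P$. Otherwise it is $\mathrm{NP}$-complete.
\end{theorem}

\begin{proof}
Weights do not affect best and worst ranks, so Theorem~\ref{thm:midrange}
gives the first statement. By Theorem~\ref{thm:main}, only the quantile rules
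with a jump at $q\in(0,1)$ remain. Here $n$ and $k$ denote total weights, and
\eqref{eq:need} refers to the weight of the manipulators.

Let the manipulators' weights be the numbers of a \textsc{Partition} instance,
with sum $k=2K$. Fix $m$ such that $\lambda=qm$ is an integer and
$\lambda\ge3$. Let $N=10m(k+m)$ and $n=mN$, and let $T=r_j$. At level
$\lambda$, prescribe need $m+1$ for $p$, need $K$ for two rivals, need $2K$
for $m-\lambda-1$ rivals, and need $0$ for all other rivals except one,
called~$z$. For $c\ne z$, put $P_c(m)=n-k$ and $P_c(\ell)=N\ell$ for
$\ell\notin\{\lambda,m\}$. Define $P_z$ by $\sum_cP_c(\ell)=(n-k)\ell$. All
values $P_c(\ell)$ differ from $N\ell$ by less than $N/3$, so
Lemma~\ref{lem:realize} applies. By~\eqref{eq:needsum}, the need of $z$ at
$\lambda$ is negative.

We have $r_j(p)=\lambda$, so a rival loses exactly if her need at $\lambda$ is
met. The rivals with need $2K$ take all but one of the positions below
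$\lambda$ in every manipulative vote. The two rivals with need $K$ must share
the remaining position. This is possible if and only if the weights can be
split into two parts of weight~$K$.
\end{proof}

\section{Tie-Breaking in Bucklin Voting}

\subsection{Definitions}

The Bucklin level of $c$ is the least $\lambda$ with $s_c(\lambda)>n/2$. The
\emph{skating system}, used to judge individual dances in ballroom
competitions (see~\cite{Mor01}), selects its winner by the following criteria,
in this order:
\begin{enumerate}
\item smallest Bucklin level $\lambda$;
\item largest score $s_c(\lambda)$;
\item smallest sum of those positions of $c$ that are at most $\lambda$;
\item largest score $s_c(\lambda+1)$, followed by comparisons on later levels.
\end{enumerate}
The first criterion alone defines simplified Bucklin voting, and the first two
define unsimplified Bucklin voting. For both, CCUM is in
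P~\cite{XZP09,FRRS13}.

\subsection{Result for the Skating System}

\begin{theorem}
CCUM is $\mathrm{NP}$-complete for the skating system, even for two
manipulators.
\end{theorem}

\begin{proof}
Membership in NP is clear. The sum in the third criterion equals
$\lambda s_c(\lambda)-\sum_{\ell<\lambda}s_c(\ell)$. So this criterion favors
a large value of $\sum_{\ell<\lambda}s_c(\ell)$. The comparison is therefore
monotone in the level scores, and the manipulators may rank $p$ first.

Given an instance of \textsc{Permutation Sum}, let $m=2R+5$, $n=m^3$, $a=3$,
and $\lambda=a+R=(m+1)/2$. Use the candidates and the functions $D_c$ from the
proof of Theorem~\ref{thm:smooth}, and define the votes
by~\eqref{eq:profile} with new offsets: $E_p(1)=1$, $E_p(\lambda+1)=-1$,
$E_{z_2}=-E_p$, and all other values zero. However the manipulators vote,
every candidate has Bucklin level~$\lambda$.

From left to right: Given a solution, let the manipulators vote as in the
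proof of Theorem~\ref{thm:smooth}. All candidates tie on the second criterion,
and $p$ alone is best on the third.

From right to left: The level-$\lambda$ scores have average
$m^2\lambda=s_p(\lambda)$. So if $p$ wins, they are all equal. Both
manipulators then rank every $c_i$ in the first $\lambda$ positions. Move
these candidates down to the positions $a+1,\dots,a+R$, keeping their order,
and let $a+x_i$ and $a+y_i$ be the new positions of~$c_i$. Each $c_i$ still
loses to~$p$. If $x_i+y_i<t_i$, then $c_i$ is at least as good as $p$ on the
third criterion and better on the fourth, a contradiction. So $x_i+y_i\ge t_i$
for all $i$, and summing gives equality.
\end{proof}

\end{document}
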